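# Optimal model selection for stationary data with long memory

Claude

*Autonomous unpublished manuscript*

**Abstract:** We select among projection estimators of the marginal density of a stationary process, with a penalty that extrapolates the distances between blocks of data beyond the length of the sample. No mixing condition is used. We assume that the losses concentrate at a polynomial rate and that the covariances are completely monotone, as for reversible Markov processes. We obtain an oracle inequality with leading constant tending to 1 as soon as the covariances are negligible with respect to the risks at some lag $o(n\ln n)$. This allows non-summable power laws, under which block resampling can lose a power of $n$. The order $n\ln n$ is optimal. For histograms and reversible chains with nonnegative spectrum, concentrated losses and relaxation time $\omega n\ln n$, the best leading constant lies between $\coth^2(c_1/\sqrt\omega)$ and $\coth^2(c_2/\sqrt\omega)$.

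**Key words:** Density estimation, optimal model selection, long memory, reversible processes, resampling methods, polynomial extrapolation.

**Mathematics Subject Classification:** 62G07, 62G09, 62M05, 62C20.

## 1 Introduction

Penalized model selection began with the criteria of Akaike [Aka73] and Mallows [Mal73], which add to an empirical loss an estimate of its optimism. Barron, Birgé & Massart [BBM99] developed this idea into a non-asymptotic theory. A procedure is called optimal when the leading constant of its oracle inequality tends to 1. With independent data, this is achieved by the slope algorithm of Birgé & Massart [BM07] and by the resampling penalties of Arlot [Arl09].

For dependent data, Hart & Vieu [HV90] proved the optimality of cross-validation under strong mixing. Comte & Merlevède [CM02] obtained oracle inequalities under $\beta$-mixing. Lerasle [Ler09], [Ler11] then built totally data-driven optimal penalties by resampling blocks of observations. His estimators use half of the sample, and his corollaries require mixing coefficients that decrease faster than $k^{-2}$.

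These works rely on the existence of almost independent parts in the sample. Long memory removes this resource, because the covariance between the first and the last observation has the same order as the variance of the empirical mean. Part of the noise is then nearly constant over the sample, and it looks like signal.

Hall, Lahiri & Truong [HLT95] and Claeskens & Hall [CH02] studied density estimation for functions of a Gaussian process, where the long memory is carried by a few directions. We are interested in the case where it is spread over many directions, so that it changes the shape of the ideal penalty. The slope algorithm needs this shape as an input, as Arlot [Arl19, Section R.4.2] points out. For the choice of penalties in regression with long-range dependent errors, see Caron, Dedecker & Michel [CDM21], [CDM26].

We prove that optimal model selection does not require almost independent parts. For reversible data it can remain possible when the relaxation time exceeds the sample size, and we determine how far this goes.

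### 1.1 Least-squares estimators

We observe $X_1,\dots,X_n$ from a strictly stationary sequence, whose law may depend on $n$. The marginal law $P$ has a density $s\in L^2(\mu)$. Let $P_n$ be the empirical measure and let $\nu_n=P_n-P$.

Let $(S_m)_{m\in\mathcal M_n}$ be a finite collection of finite-dimensional subspaces of $L^2(\mu)$, made of bounded functions. Let $\Pi_m$ be the orthogonal projection onto $S_m$ and let $s_m=\Pi_ms$. Given an orthonormal basis $(\psi_\lambda)_{\lambda\in m}$ of $S_m$, define
$$\Phi_m(x)=\sum_{\lambda\in m}\psi_\lambda(x)\psi_\lambda,\qquad \hat s_m=\frac1n\sum_{i=1}^n\Phi_m(X_i).$$
These estimators use the whole sample. Let
$$\gamma_m(k)=\sum_{\lambda\in m}\mathrm{Cov}(\psi_\lambda(X_0),\psi_\lambda(X_k)),\qquad V_m(k)=\frac1{k^2}\sum_{i,j=1}^k\gamma_m(|i-j|).$$
The risk of $\hat s_m$, which we assume positive, is
$$R_m=\mathbb E\|s-\hat s_m\|^2=\|s-s_m\|^2+V_m(n).$$

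### 1.2 Model selection

A penalty defines the estimator
$$\tilde s=\hat s_{\hat m},\qquad \hat m\in\arg\min_{m\in\mathcal M_n}\left\{-\|\hat s_m\|^2+\mathrm{pen}(m)\right\}.\tag{1}$$
We compare its loss with that of the oracle,
$$\mathcal O_n=\min_{m\in\mathcal M_n}\|s-\hat s_m\|^2.$$
The ideal penalty $2\nu_n(\hat s_m)$ has mean $2V_m(n)$. Comparisons between parts of the sample only estimate differences $\gamma_m(k)-\gamma_m(l)$ with $k,l<n$. Adding a constant to $\gamma_m$ leaves these differences unchanged, but it changes $V_m(n)$. The problem is to recover this constant.

### 1.3 Optimal model selection by extrapolation

We recover it with a signed combination of distances between blocks. When the losses concentrate at a polynomial rate, we obtain three results.

1. If the $\gamma_m$ are completely monotone and negligible with respect to the risks at some lag $o(n\ln n)$, the extrapolated penalty is optimal. No memory parameter is estimated, and none needs to exist.
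2. For histograms and reversible chains with nonnegative spectrum, the leading constant 1 is attainable if and only if the relaxation time is $o(n\ln n)$. A finite constant is attainable if and only if it is $O(n\ln n)$.
3. There is a fixed process with a linear density for which the extrapolated penalty is optimal, while resampling of adjacent blocks loses a power of $n$ for every block length.

Several ideas come from other problems. Lahiri [Lah93] showed that the block bootstrap can fail under long memory. Hall, Jing & Lahiri [HJL98] extrapolated the variance of a sum from two block lengths, assuming a power law. The shape of reversible covariances was used to estimate asymptotic variances by Geyer [Gey92] and by Berg & Song [BS23]. Our use of Chebyshev polynomials and of Poisson mixtures with equal moments follows the work on unseen species of Valiant & Valiant [VV11] and, most closely, Wu & Yang [WY19]. A horizon $n\ln n$ also appears in that problem (Orlitsky, Suresh & Wu [OSW16]). To our knowledge, its connection with the ideal penalty is new.

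Section 2 defines the penalties and the assumptions. Section 3 states the main results. Section 4 checks the assumptions on a class of processes and compares our procedure with block resampling. The proofs are in Section 5, and Section 6 is an appendix on polynomials.

## 2 New estimation procedures

### 2.1 Blockwise decomposition of the data

Let $2\le p\le n$ and $q=\lfloor n/p\rfloor$, so that $q\ge n/(2p)$. For $k=0,\dots,p-1$, let $I_k=\{kq+1,\dots,(k+1)q\}$ and $\hat s_{m,k}=q^{-1}\sum_{i\in I_k}\Phi_m(X_i)$. For $1\le l<p$, define
$$d_l(m)=\frac1{p-l}\sum_{k=0}^{p-1-l}\|\hat s_{m,k}-\hat s_{m,k+l}\|^2,\qquad \bar d(m)=\frac1{p^2}\sum_{k,k'=0}^{p-1}\|\hat s_{m,k}-\hat s_{m,k'}\|^2.$$
On these blocks, the resampling penalty of [Ler09] is the same for all exchangeable weights (see Lemma 6.2 there). It equals
$$\mathrm{pen}_{\rm res}(m)=\bar d(m)/(p-1).\tag{2}$$

### 2.2 Extrapolated penalties

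Let $L\ge2$ be an integer and take $p=3L$. To a polynomial $Q(y)=\sum_{j=0}^Lw_jy^j$ with $Q(1)=1$, we associate
$$\mathrm{pen}_Q(m)=\sum_{j=0}^Lw_j\,d_{L+1+j}(m)-\bar d(m).\tag{3}$$
We write $|Q|_1=\sum_j|w_j|$. Let $\mathcal T_L$ be the Chebyshev polynomial, defined by $\mathcal T_L(\cos x)=\cos(Lx)$. Our main choice for $Q$ is the Fejér polynomial
$$F_L(y)=\frac{1-\mathcal T_L(y)}{L^2(1-y)}.$$

### 2.3 Some measures of dependence

For an integer $t\ge1$, the memory at lag $t$ is measured by
$$\theta_n(t)=\max_{m\in\mathcal M_n}\gamma_m(t)/R_m.$$

We call the data *reversible with relaxation time at most $T$* when $X_i$ is a fixed function of $Z_i$, where $(Z_i)$ is a stationary reversible Markov chain whose transition operator has spectrum in $[0,e^{-1/T}]$ on centered functions. The spectrum is automatically nonnegative for a reversible continuous-time process observed at integer times. The same holds for a reversible chain observed every second step.

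### 2.4 Main assumptions

The first assumption replaces mixing.

**[R]** *For every $m$, there is a finite positive measure $\rho_m$ on $[0,1]$ such that $\gamma_m(k)=\int x^k\rho_m(dx)$ for all $k\ge0$.*

By the spectral theorem, [R] holds for every function of a reversible chain with nonnegative spectrum, with or without a spectral gap. Such mixtures of geometric sequences are also the classical explanation of long memory given by Granger [Gra80].

The second assumption is that the losses concentrate. For an interval $I\subset\{1,\dots,n\}$, let
$$N_m(I)=\Big\|\frac1n\sum_{i\in I}(\Phi_m(X_i)-s_m)\Big\|^2,\qquad N_m=N_m(\{1,\dots,n\})=\|\hat s_m-s_m\|^2.$$
Fix $r\ge2$, write $\|\cdot\|_r$ for the norm of $L^r(\mathbb P)$, and let $m_o$ minimize $R_m$. Define
$$\sigma_m=\max_I\|N_m(I)-\mathbb EN_m(I)\|_r\ \vee\ \|\nu_n(s_m-s_{m_o})\|_r,\qquad \eta_n=\Big(\sum_{m\in\mathcal M_n}(\sigma_m/R_m)^r\Big)^{1/r}.$$

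**[V($\alpha$)]** *We have $\eta_n\le n^{-\alpha}$, where $\alpha>0$.*

This assumption plays the role of [V'] in [Ler09]. In Section 4.1 we deduce it, for a class of processes, from the requirement that each direction carries a polynomially small share of the risk.

## 3 Main results

### 3.1 Extrapolated penalties

**Theorem 3.1** *Assume [R]. Let $\tilde s$ be defined by (1) with the penalty $\mathrm{pen}_{F_L}$. Let $18L/n\le\epsilon<1$ and let $t\ge n$ be an integer. With probability at least $1-(450L^26^L\eta_n/\epsilon)^r$,*
$$\Big(1-6\theta_n(t)-\frac{48\,t}{Ln}-6\epsilon\Big)\|s-\tilde s\|^2\le\mathcal O_n.\tag{4}$$

**Comments:**

- Assume [V($\alpha$)] and take $L=\lfloor\frac\alpha2\ln n\rfloor$, $\epsilon=1/\ln n$. Since $\ln6<2$, the probability tends to 1. Hence $\|s-\tilde s\|^2/\mathcal O_n\to1$ in probability as soon as $\theta_n(t_n)\to0$ for some $t_n=o(n\ln n)$.
- Suppose that $c_mk^{-a}\le\gamma_m(k)\le Cc_mk^{-a}$ for $k\ge1$, with $a>0$ arbitrarily small. Since $R_m\ge\gamma_m(n)$, we have $\theta_n(t)\le C(n/t)^a$. Under [R] and [V($\alpha$)], the choice $L=\lceil\sqrt{\ln n}\rceil$ is then optimal. It uses neither $a$ nor $\alpha$.
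- Negative weights are needed. Under [R], if all the $w_j$ are nonnegative, formula (7) below gives $\mathbb E\,\mathrm{pen}_Q(m)\le2(V_m(pq)-\gamma_m(n))$. For a power law with $a<1$, this misses a fixed fraction of $2V_m(n)$.
- Assumption [V($\alpha$)] excludes processes whose loss is dominated by the fluctuations of a single mode. The factor $6^L$ also makes the convergence of the leading constant slow.

When the variance follows a power law, [R] is not needed.

**Theorem 3.2** *Fix $a_0\in(0,1]$ and $L\ge2$, and let $\tilde s$ be as in Theorem 3.1. Assume that $\eta_n\to0$. Assume also that there are exponents $a_{m,n}\in[a_0,1]$ such that, for every $u\in(0,1)$,*
$$\max_{m\in\mathcal M_n}\ \max_{un\le k\le n}\frac{|V_m(k)-(n/k)^{a_{m,n}}V_m(n)|}{R_m}\to0.$$
*Then $(1-55L^{-a_0/2})\|s-\tilde s\|^2\le\mathcal O_n$ with probability tending to 1.*

**Comment:** The exponent 1 corresponds to short memory. The same penalty therefore handles short and long memory, even when the exponent changes with the model.

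### 3.2 The best leading constant

In this section $r=2$, $\mu$ is the Lebesgue measure on $[0,1]$, and the collection is the following one.

**[H]** *For $0\le J\le\log_2n$, $S_J$ is the space of regular histograms with $2^J$ cells.*

Fix $\alpha\in(0,1/5]$. Let $\mathcal P_n(T)$ be the class of reversible data with relaxation time at most $T$ that satisfy [V($\alpha$)]. A constant $C$ is called *attainable* over a sequence of classes if there are selection rules $\hat m$, penalized or not, such that $\mathbb P(\|s-\hat s_{\hat m}\|^2>C\mathcal O_n)\to0$ uniformly over these classes.

**Theorem 3.3** *For $\omega>0$, let $C^*(\omega)$ be the infimum of the constants attainable over $\mathcal P_n(\omega n\ln n)$. Then*
$$\coth^2\sqrt{\frac{15}{\omega}}\ \le\ C^*(\omega)\ \le\ \coth^2\sqrt{\frac{\alpha}{12\,\omega}}.\tag{5}$$
*Moreover, every $C>1$ is attainable over $\mathcal P_n(T_n)$ if and only if $T_n=o(n\ln n)$. Some finite $C$ is attainable if and only if $T_n=O(n\ln n)$.*

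**Comments:**

- The excess $C^*(\omega)-1$ is $\exp(-\Theta(\omega^{-1/2}))$ when $\omega\to0$, and it is of order $\omega$ when $\omega\to\infty$. We do not identify the exact value of $C^*(\omega)$.
- Optimal selection is possible when $n\ll T_n\ll n\ln n$, although the sample covers a vanishing fraction of one relaxation time.
- The rule giving the upper bound in (5) uses $\omega$. When $T_n=o(n\ln n)$, the Fejér penalty is optimal without knowledge of $T_n$.

Some condition on the shape of the covariances is necessary to go beyond the length of the sample.

**Proposition 3.4** *No constant $C<5/3$ is attainable over the class of all stationary sequences that satisfy [V($\alpha$)] and $\gamma_m(k)=0$ for all $m$ and all $k\ge2n$.*

## 4 Comparison with previous results

### 4.1 Sampling in a fluctuating environment

We consider observations on $[0,1]$ drawn from a density that fluctuates around $s$:
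$$f_i=s+\sum_\lambda\zeta_{\lambda,i}\,\varphi_\lambda.\tag{6}$$
We make the following assumptions.

- The $(\zeta_{\lambda,i})_{i\in\mathbb Z}$ are countably many independent, centered, stationary sequences with nonnegative autocovariances.
- The sum $\xi$ of any of them over an interval of length at most $n$ satisfies $\mathbb E\xi^4\le3(\mathbb E\xi^2)^2$.
- The function $\sum_\lambda\|\zeta_{\lambda,0}\|_\infty|\varphi_\lambda|$ is bounded, and $f_i$ is a probability density bounded by 2.
- Given the environment $\zeta$, the $X_i$ are independent with densities $f_i$.

Then $s$ is the marginal density, and [R] holds when each $\zeta_\lambda$ has a completely monotone covariance. Let
$$v_m^2=\sup_{t\in S_m+S_{m_o},\ \|t\|\le1}\mathrm{Var}\Big(\frac1n\sum_{i=1}^n\langle f_i,t\rangle\Big).$$

**Proposition 4.1** *Assume that $\sum_{\lambda\in m}\psi_\lambda^2$ is constant for each $m$, as for regular histograms and Fourier spaces, and that $nR_m\ge1$. There is an absolute constant $C$ such that, for every interval $I$,*
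$$\mathrm{Var}(N_m(I))\le C\,(|I|/n)^2\,(v_m^2+1/n)R_m.$$
*Moreover, for $r=2$, we have $\eta_n^2\le C\sum_m(v_m^2+1/n)/R_m$.*

Our basic example of a factor is the *sign process with rate $b$*. It takes values in $\{-1,1\}$ and is redrawn uniformly at the jumps of a Poisson process of rate $b$. It is reversible, with covariance $e^{-bk}$. Its fourth moment at times $i_1\le i_2\le i_3\le i_4$ is $e^{-b(i_2-i_1)}e^{-b(i_4-i_3)}$. This is one of the three nonnegative terms of the Gaussian formula, so the condition $\mathbb E\xi^4\le3(\mathbb E\xi^2)^2$ holds.

### 4.2 Block resampling under long memory

Let $h_{j,k}$ be equal to $1$ on the left half of $[k2^{-j},(k+1)2^{-j})$, to $-1$ on its right half, and to $0$ elsewhere. For $a>0$, let $A=(1-2^{-a})/2$ and
$$f_i(x)=\frac32-x+A\sum_{j\ge0}2^{-aj}\sum_{k=0}^{2^j-1}\varepsilon_{j,k}(i)\,h_{j,k}(x),$$
where the $\varepsilon_{j,k}$ are independent sign processes with rates $4^{-j}$. This process does not depend on $n$. Its marginal density is $s(x)=3/2-x$, and $\mathbb E\langle f_0-s,f_k-s\rangle$ is of order $k^{-a}$.

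**Theorem 4.2** *There is $a_1\in(0,1/4]$ such that the following holds for all $a\in(0,a_1]$, with the collection [H] and constants $c,C>0$ depending on $a$.*

1. *With probability tending to 1, $\mathcal O_n\le Cn^{-1/(2-a)}$.*
2. *With the penalty $\mathrm{pen}_{F_L}$ and $L=\lceil\sqrt{\ln n}\rceil$, $\|s-\tilde s\|^2/\mathcal O_n\to1$ in probability.*
3. *With the penalty (2) and any deterministic number of blocks $2\le p_n\le n$, $\|s-\tilde s\|^2\ge cn^{-a}$ with probability tending to 1.*

**Comments:**

- The extrapolated penalty converges faster than $n^{-1/2}$. The exponent of block resampling is at most $a$, which can be arbitrarily small.
- On some large models, the resampling penalty falls below $V_m(n)$, which is the minimal penalty of the slope heuristic. The failure is the overfitting described in Theorem 3.3 of [Ler09].
- Our assumptions do not contain those of [Ler09], which put no condition on the shape of the covariances. Proposition 3.4 shows why such a condition appears once the memory exceeds $n$.

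## 5 Proofs

### 5.1 Notations

Since $\|\hat s_m\|^2=\|s_m\|^2+2\nu_n(s_m)+N_m$, the index $\hat m$ minimizes
$$\mathrm{Crit}(m)=\|s-s_m\|^2-N_m+\mathrm{pen}(m)-2\nu_n(s_m-s_{m_o}).$$
We have $\mathbb E\,\mathrm{Crit}(m)=R_m+\mathbb E\,\mathrm{pen}(m)-2V_m(n)$.

For $x\in[0,1]$, let $g_k(x)=k^{-2}\sum_{i,j=1}^kx^{|i-j|}$. Under [R], $V_m(k)=\int g_k\,d\rho_m$. Clearly $k^2g_k$ is nondecreasing in $k$. For $i,j$ independent and uniform on $\{1,\dots,k\}$, the variable $|i-j|$ increases stochastically with $k$ and has mean at most $k/3$. Hence $g_k$ is nonincreasing in $k$, and Jensen's inequality gives $g_k(x)\ge x^{k/3}$.

Let $c_l=\mathbb E\langle\hat s_{m,0}-s_m,\hat s_{m,l}-s_m\rangle$. Then $\mathbb Ed_l(m)=2(c_0-c_l)$ and $\mathbb E\bar d(m)=2(c_0-V_m(pq))$. Since $Q(1)=1$,
$$\tfrac12\,\mathbb E\,\mathrm{pen}_Q(m)=V_m(pq)-\sum_{j=0}^Lw_jc_{L+1+j}.\tag{7}$$

### 5.2 Technical lemmas

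The first lemma reduces the oracle inequality to a bound on the mean of the penalty.

**Lemma 5.1** *Let $\mathrm{pen}=\kappa\,\mathrm{pen}_Q$, with $\kappa\ge1$ and $|Q|_1\le6^L$. Assume that $B,B'\ge0$ satisfy, for all $m$,*
$$-BR_m\le\tfrac12\mathbb E\,\mathrm{pen}(m)-V_m(n)\le B'R_m.$$
*For $\epsilon\in(0,1)$, with probability at least $1-(450\kappa L^26^L\eta_n/\epsilon)^r$,*
$$(1-\epsilon)(1-2B-\epsilon)\|s-\tilde s\|^2\le(1+\epsilon)(1+2B'+\epsilon)\,\mathcal O_n.$$

**Proof:** Write $N[k,l]=N_m(I_k\cup\dots\cup I_l)$, with $N[k,l]=0$ if $k>l$. For $k<l$, expanding the squares gives
$$\frac{q^2}{n^2}\|\hat s_{m,k}-\hat s_{m,l}\|^2=N[k,k]+N[l,l]-N[k,l]+N[k,l-1]+N[k+1,l]-N[k+1,l-1].$$
Since $n/q\le2p$, each centered squared distance has $L^r$ norm at most $24p^2\sigma_m$. Let
$$E_m=|N_m-V_m(n)|+|\mathrm{pen}(m)-\mathbb E\,\mathrm{pen}(m)|+2|\nu_n(s_m-s_{m_o})|.$$
Then
$$\|E_m\|_r\le\big(3+24\kappa p^2(6^L+1)\big)\sigma_m\le450\kappa L^26^L\sigma_m.$$
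By Markov's inequality and a union bound, $E_m\le\epsilon R_m$ for all $m$ with the stated probability. On this event,
$$(1-2B-\epsilon)R_m\le\mathrm{Crit}(m)\le(1+2B'+\epsilon)R_m,\qquad \big|\|s-\hat s_m\|^2-R_m\big|\le\epsilon R_m.$$
The lemma follows from $\mathrm{Crit}(\hat m)\le\mathrm{Crit}(m)$. ∎

The second lemma shows that the penalty misses at most a fraction $Q(x^q)$ of the variance due to the mode $x$.

**Lemma 5.2** *Assume [R], $n\ge6L$, and $0\le Q(x^q)\le1$ for $\rho_m$-almost every $x$. Then*
$$V_m(n)-\int g_n(x)Q(x^q)\rho_m(dx)\le\tfrac12\mathbb E\,\mathrm{pen}_Q(m)\le\Big(1+\frac{18L}n\Big)V_m(n).\tag{8}$$
*For $Q=F_L$ and every integer $t\ge n$,*
$$\int g_n(x)F_L(x^q)\rho_m(dx)\le3\gamma_m(t)+\frac{24\,t}{Ln}V_m(n).\tag{9}$$

**Proof:** Let $u(x)=q^{-2}\sum_{i,i'=1}^qx^{(L+1)q+i'-i}$. Then $c_{L+1+j}=\int u(x)x^{jq}\rho_m(dx)$, so (7) becomes
$$\tfrac12\mathbb E\,\mathrm{pen}_Q(m)=\int\big(g_{pq}(x)-u(x)Q(x^q)\big)\rho_m(dx).$$
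Since $p=3L$, we have $0\le u(x)\le x^{Lq}\le g_{pq}(x)$. The integrand is therefore at least
$$g_{pq}(x)(1-Q(x^q))\ge g_n(x)(1-Q(x^q)).$$
It is at most $g_{pq}(x)\le(n/(pq))^2g_n(x)$. As $p/n\le1/2$, we have $(n/(pq))^2\le(1-p/n)^{-2}\le1+6p/n$. This proves (8).

For (9), we use Lemma 6.1. If $x>e^{-1/t}$, then $g_n(x)F_L(x^q)\le1\le ex^t$. If $x\le e^{-1/t}$, then, since $n/(6L)\le q\le t$,
$$F_L(x^q)\le\frac2{L^2(1-e^{-q/t})}\le\frac{4t}{L^2q}\le\frac{24\,t}{Ln}.$$
Integrating these two bounds gives (9). ∎

### 5.3 Proof of Theorem 3.1

We may assume that the factor in (4) is positive. By Lemmas 5.2 and 6.1, Lemma 5.1 applies with $\kappa=1$, $B'=\epsilon$ and $B=3\theta_n(t)+24t/(Ln)$. We conclude with
$$\frac{(1-\epsilon)(1-2B-\epsilon)}{(1+\epsilon)(1+3\epsilon)}\ge(1-\epsilon)^2(1-3\epsilon)(1-2B-\epsilon)\ge1-2B-6\epsilon.\qquad∎$$

### 5.4 Proof of Theorem 3.2

For $l\ge1$,
$$2c_l=(l+1)^2V_m((l+1)q)-2l^2V_m(lq)+(l-1)^2V_m((l-1)q).$$
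By (7), $\frac12\mathbb E\,\mathrm{pen}_{F_L}(m)=\sum_{j=1}^pe_jV_m(jq)$, where the $e_j$ depend only on $L$. Let $G(a)=\sum_je_j(p/j)^a$. Since $L$ is fixed, the assumption gives, uniformly in $m$,
$$\tfrac12\mathbb E\,\mathrm{pen}_{F_L}(m)=G(a_{m,n})V_m(n)+o(R_m).$$

It remains to bound $G$. Lemma 5.2 only involves the covariance sequence, so we may apply it to $\gamma(k)=(1+k)^{-a}$, with $0<a<1$. This sequence satisfies [R], because
$$(1+k)^{-a}=\Gamma(a)^{-1}\int_0^\infty e^{-(1+k)b}b^{a-1}db.$$
Its variance $V(k)$ is equivalent to a multiple of $k^{-a}$, and $V(n)\ge\gamma(n)$. Take $t=\lceil n\sqrt L\rceil$ in (8) and (9), divide by $V(n)$ and let $n\to\infty$. We get
$$1-3L^{-a/2}-24L^{-1/2}\le G(a)\le1.$$
By continuity, this also holds for $a=1$. Lemma 5.1 now applies with $B=27L^{-a_0/2}+o(1)$, $B'=o(1)$ and $\epsilon$ tending to 0 slowly enough. ∎

### 5.5 Proof of Theorem 3.3

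Let $T=\omega n\ln n$.

**Upper bound.** Take $L=\lfloor\frac\alpha2\ln n\rfloor$ and $y_0=e^{-q/T}$. Let $Q$ and $z$ be given by Lemma 6.2, so that
$$z\ge L\sqrt{q/T}\to z_\infty=\sqrt{\alpha/(6\omega)}.$$
The measures $\rho_m$ are supported in $[0,e^{-1/T}]$. Hence (8) gives
$$\tanh^2(z)\,V_m(n)\le\tfrac12\mathbb E\,\mathrm{pen}_Q(m)\le(1+o(1))V_m(n).$$
Apply Lemma 5.1 with $\kappa=\coth^2z$, $B=0$, $B'=\kappa-1+o(1)$ and $\epsilon=1/\ln n$. The probability tends to 1 uniformly over the class. Therefore
$$C^*(\omega)\le2\coth^2z_\infty-1=1+\frac2{\sinh^2z_\infty}\le\coth^2\frac{z_\infty}{\sqrt2},$$
where we used $\sinh x\ge\sqrt2\sinh(x/\sqrt2)$.

**Lower bound, step 1: a family of processes.** This step uses Proposition 4.1, which is proved independently in Section 5.7.

Let $J=\lfloor\frac12\log_2n\rfloor$, $d=2^J$, $A=n^{-1/8}$ and $\delta=n/T$. Let $\pi$ be a probability measure on $\{0\}\cup[\delta,\infty)$, and draw $b_0,\dots,b_{d-1}$ independently from $\pi$. If $b_k=0$, let $\varepsilon_k$ be a uniform sign, constant in time. Otherwise, let $\varepsilon_k$ be a sign process with rate $b_k/n$. All these choices are independent. Put
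$$f_i=1+A\sum_{k<d}\varepsilon_k(i)h_{J,k}.$$

The $b_k$ and the constant signs are the parameters, and we have just defined a prior on them. Given the parameters, the process has the form (6), with
$$s=1+A\sum_{k:\,b_k=0}\varepsilon_kh_{J,k}.$$
The moving signs together with $X_i$ form a reversible chain. Its spectrum on centered functions lies in $[0,e^{-1/T}]$.

Let $g(b)=g_n(e^{-b/n})$ and define
$$\mathsf B(\pi)=\pi(\{0\}),\qquad \mathsf V(\pi)=\int_{b>0}g\,d\pi.$$
Given the environment, the sampling noise contributes at most $2^j/n$ to $R_j$, and $d/n=o(A^2)$. By the law of large numbers, with prior probability tending to 1,
$$R_j=A^2(\mathsf B(\pi)+o(1))\ \text{ for }j\le J,\qquad R_j\ge R_{J+1}=A^2(\mathsf V(\pi)+o(1))\ \text{ for }j>J.\tag{10}$$
Moreover $v_j^2\le A^2/d$ for all $j$. Suppose that $\mathsf B(\pi)$ and $\mathsf V(\pi)$ stay away from 0. When (10) holds, Proposition 4.1 gives $\eta_n^2=O(n^{-1/2}\ln n)$. The process then belongs to $\mathcal P_n(T)$ for large $n$. By Chebyshev's inequality, all the losses are $(1+o(1))R_j$ with probability tending to 1.

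**Step 2: two indistinguishable priors.** Let $K=\lceil\ln n\rceil$ and $\Lambda=K/15$. Suppose that $\pi_0$ and $\pi_1$ are supported in $\{0\}\cup[\delta,\Lambda]$ and have the same moments up to order $K$.

Given $b_k$, the number of redraws of $\varepsilon_k$ during $[0,n]$ is Poisson with mean $b_k$. Given this number, the law of the path on $[0,n]$ does not depend on $b_k$. Expanding the exponential, we get
$$\sum_{j\ge0}\Big|\int e^{-b}\frac{b^j}{j!}\,(\pi_1-\pi_0)(db)\Big|\le\sum_{l>K}\frac{(2\Lambda)^l}{l!}\le\sum_{l>K}\Big(\frac{2e\Lambda}l\Big)^l\le\sum_{l>K}e^{-l}\le\frac1n.$$
The two laws of one path are thus at total variation distance at most $1/n$. The two mixture laws $\mathbb P_0,\mathbb P_1$ of the sample are then at distance at most $d/n$. For every selection rule,
$$\mathbb P_1(\hat m\le J)+\mathbb P_0(\hat m>J)\ge1-o(1).\tag{11}$$
Also, $g(b)$ is the expectation of the squared time average of the path, which lies in $[0,1]$, and $g(0)=1$. Hence
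$$\mathsf B(\pi_0)+\mathsf V(\pi_0)=\mathsf B(\pi_1)+\mathsf V(\pi_1)+o(1).\tag{12}$$

**Step 3: choice of the priors.** Let $\ell^+,\ell^-$ be the measures of Lemma 6.3, for which
$$z=K\,\mathrm{artanh}\sqrt{\delta/\Lambda}\to\sqrt{15/\omega}.$$
Write $D_b$ for the Dirac mass at $b$. Let $G=\int g\,d\ell^-\le\sinh^2z$ and
$$\chi=\sinh^2(z)\,D_0+(\sinh^2z-G)\,D_\delta.$$
Define
$$\pi_1=(D_0+\ell^-+\chi)/Z,\qquad \pi_0=(\ell^++\chi)/Z,$$
where $Z\in[\cosh^2z,3\cosh^2z]$ is the common total mass. These priors have the same moments up to order $K$. Since $\delta\to0$, we have $g(\delta)\to1$. Therefore
$$Z\mathsf B(\pi_1)=\cosh^2z,\qquad Z\mathsf V(\pi_1)=\sinh^2z+o(1),\qquad Z\mathsf B(\pi_0)=\sinh^2z.$$
By (12), $Z\mathsf V(\pi_0)=\cosh^2z+o(1)$.

By Step 1, outside events of vanishing probability, each of the two choices in (11) has a loss at least $(\coth^2z-o(1))\mathcal O_n$. Thus, for every $C<\coth^2\sqrt{15/\omega}$ and all selection rules,
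$$\liminf_{n\to\infty}\ \sup_{\mathcal P_n(T)}\mathbb P\big(\|s-\hat s_{\hat m}\|^2>C\mathcal O_n\big)\ge\frac12.\tag{13}$$
This proves (5).

**The two equivalences.** The classes increase with $T$. The sufficient conditions follow from the upper bound in (5). The necessary conditions follow from (13), applied along a subsequence on which $T_n\ge\omega n\ln n$. For the second equivalence, $\omega$ can be taken arbitrarily large.

Finally, for $t\ge n$, we have $\gamma_m(t)\le e^{-(t-n)/T_n}\gamma_m(n)$, so $\theta_n(t)\le e^{-(t-n)/T_n}$. Theorem 3.1 then gives the optimality of the Fejér penalty when $T_n=o(n\ln n)$. ∎

### 5.6 Proof of Proposition 3.4

We repeat Step 1 above with other moving signs. A sign of period $T$ is redrawn at the times $U+T\mathbb Z$, where $U$ is uniform on $[0,T]$. It is stationary, with covariance $(1-k/T)_+$. For $T\ge n$, its average over at most $n$ consecutive times is bounded by 1 and has second moment at least $2/3$. Hence Proposition 4.1 applies.

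Under the first prior, each sign is constant with probability $1/3$ and has period $2n$ otherwise. Under the second, it is constant with probability $2/3$ and has period $n$ otherwise. In both cases a path has, with probability $1/3$, one redraw at a uniform time of $[0,n]$, and it has none otherwise. The two laws of the sample are therefore equal.

The pair $(\mathsf B,\mathsf V)$ in (10) tends to $(1/3,5/9)$ under the first prior and to $(2/3,2/9)$ under the second. The wrong choices cost factors $5/3$ and $3$ respectively, and we conclude as for (13). ∎

### 5.7 Proof of Proposition 4.1

Let $k=|I|$ and $e_i=\Phi_m(X_i)-\Pi_mf_i$. Then $N_m(I)=\|U+M\|^2$, where
$$U=\sum_\lambda\xi_\lambda\Pi_m\varphi_\lambda,\qquad \xi_\lambda=\frac1n\sum_{i\in I}\zeta_{\lambda,i},\qquad M=\frac1n\sum_{i\in I}e_i.$$
Given the environment, the $e_i$ are independent and centered, and $\langle e_i,t\rangle$ has variance at most $2\|t\|^2$. For $I=\{1,\dots,n\}$, this gives $V_m(n)=\mathbb E\|U\|^2+\mathbb E\|e_0\|^2/n$.

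The set $\{1,\dots,n\}$ contains at least $n/(2k)$ disjoint intervals of length $k$, and the autocovariances are nonnegative. Hence $\mathrm{Var}(\xi_\lambda)$ is at most $2k/n$ times its value for the whole sample. The covariance operator $\Gamma$ of $U$ therefore has trace at most $2kR_m/n$ and norm at most $2kv_m^2/n$. By independence and the fourth moment condition,
$$\mathrm{Var}\|U\|^2\le2\,\mathrm{tr}(\Gamma^2)\le8(k/n)^2v_m^2R_m.$$
Conditioning on the environment, we get
$$\mathbb E\langle U,M\rangle^2\le\frac{2k}{n^2}\mathbb E\|U\|^2\le4\Big(\frac kn\Big)^2\frac{R_m}n,$$
$$\mathbb E\Big(\frac1{n^2}\sum_{i\ne j\in I}\langle e_i,e_j\rangle\Big)^2\le\frac{4k^2}{n^4}\mathbb E\|e_0\|^2\le4\Big(\frac kn\Big)^2\frac{R_m}n.$$
For the diagonal terms, write
$$\|e_i\|^2=\sum_{\lambda\in m}\psi_\lambda^2(X_i)-2(\Pi_mf_i)(X_i)+\|\Pi_mf_i\|^2.$$
The first term is constant and $\|f_i\|^2\le2$, so $\|e_i\|^2$ has standard deviation at most 6. The standard deviation of $n^{-2}\sum_{i\in I}\|e_i\|^2$ is thus at most $6k/n^2\le6(k/n)\sqrt{R_m/n}$. Adding the four contributions proves the first claim.

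Finally, $\|s_m-s_{m_o}\|^2\le4R_m$, so $\mathrm{Var}(\nu_n(s_m-s_{m_o}))\le4(v_m^2+2/n)R_m$. The bound on $\eta_n$ follows. ∎

### 5.8 Proof of Theorem 4.2

Let $a\le1/4$. The constants hidden in $\lesssim$ and $\asymp$ may depend on $a$. Let $\bar g_j=g_n(e^{-4^{-j}})$, which lies between two absolute multiples of $1\wedge(4^j/n)$. We have $\|s-s_J\|^2=4^{-J}/12$ and, for $k\ge1$,
$$\gamma_J(k)=A^2\sum_{j<J}4^{-aj}e^{-k/4^j},\qquad V_J(n)=A^2\sum_{j<J}4^{-aj}\bar g_j+\frac{2^J-\mathbb E\|\Pi_Jf_0\|^2}n.$$
Therefore
$$R_J\asymp4^{-J}+\frac{(4^J\wedge n)^{1-a}}n+\frac{2^J}n.$$
A minimizer $J_o$ satisfies $4^{J_o}\asymp n^{1/(2-a)}$ and $R_{J_o}\asymp n^{-1/(2-a)}$.

**Concentration.** We have $v_J^2=\max_{j<J\vee J_o}A^22^{-j}4^{-aj}\bar g_j$. The terms with $J_o\le j<J$ are at most $2^{-J_o}R_J$. The terms with $j<J_o$, as well as $1/n$, are
$$\lesssim2^{J_o(1-2a)}/n\lesssim2^{-J_o}R_{J_o}.$$
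Hence
$$\sum_J\frac{v_J^2+1/n}{R_J}\lesssim n^{-1/4}\ln n.\tag{14}$$
By Proposition 4.1, [V(1/9)] holds for large $n$. Point 1 follows.

**Memory.** Let $t\ge n$. If $4^J\le n$, then $e^{-t/4^j}\le4^j/t\lesssim(n/t)\bar g_j$ for $j<J$, so $\gamma_J(t)\lesssim(n/t)R_J$. If $4^J>n$, then $R_J\gtrsim n^{-a}$ and $\gamma_J(t)\lesssim t^{-a}$. Thus $\theta_n(t)\lesssim(n/t)^a$. Point 2 follows from Theorem 3.1 with $t=\lceil n\sqrt L\rceil$ and $\epsilon=1/\ln n$.

**Block resampling.** We have
$$\mathrm{pen}_{\rm res}(J)=\frac2{p-1}\Big(\frac{n^2}{pq^2}\sum_{k<p}N_J(I_k)-\frac{n^2}{p^2q^2}N_J(\{1,\dots,pq\})\Big).$$
By Proposition 4.1, its variance is $\lesssim(v_J^2+1/n)R_J$, uniformly in $p$. By (14), with probability tending to 1 and for all $J$,
$$\mathrm{Crit}(J)=\|s-s_J\|^2-V_J(n)+\mathbb E\,\mathrm{pen}_{\rm res}(J)+o(R_J).\tag{15}$$

The mean of the penalty is $2(V_J(pq)-\bar c)$, where $\bar c\ge\gamma_J(n)$ is the average covariance of two distinct blocks. Since $pq\ge n/2$,
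$$g_{pq}(e^{-4^{-j}})-e^{-n/4^j}\le C_0\min(4^j/n,\ n/4^j),$$
with $C_0$ absolute. Summing over $j$ gives
$$\mathbb E\,\mathrm{pen}_{\rm res}(J)\le C_1A^2n^{-a}+4\cdot2^J/n,$$
with $C_1$ absolute.

Choose $J_1$ such that $2^{J_1}\asymp n^{2/3}$. Then $2^{J_1}/n$ and $\|s-s_{J_1}\|^2$ are $o(n^{-a})$. Keeping the levels $j<J_1$ with $4^j\ge n$, we get $V_{J_1}(n)\ge c_1A^2n^{-a}/a$ for large $n$, with $c_1>0$ absolute. If $a_1$ is small enough, (15) gives $\mathrm{Crit}(J_1)\le-V_{J_1}(n)/3$.

Since the penalty is nonnegative, (15) also gives $\mathrm{Crit}(J)\ge-2R_J$ for all $J$. Therefore $R_{\hat m}\ge V_{J_1}(n)/6\gtrsim n^{-a}$. Point 3 follows because all the losses are $(1+o(1))R_J$. ∎

## 6 Appendix

We collect three classical facts on Chebyshev polynomials, with their proofs.

**Lemma 6.1** *We have $F_L(1)=1$ and $|F_L|_1\le3^L$. For $y\in[0,1)$,*
$$0\le F_L(y)\le1\wedge\frac2{L^2(1-y)}.$$

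**Proof:** Fejér's formula reads $F_L=L^{-1}\sum_{|k|<L}(1-|k|/L)\mathcal T_{|k|}$, which is a convex combination. The recurrence $\mathcal T_{k+1}=2y\mathcal T_k-\mathcal T_{k-1}$ gives $|\mathcal T_k|_1\le3^k$. The other claims follow from $\mathcal T_k(1)=1$ and $|\mathcal T_k|\le1$ on $[-1,1]$. ∎

**Lemma 6.2** *Let $y_0\in(0,1)$, $z=L\,\mathrm{arcosh}(y_0^{-1/2})$ and*
$$Q(y)=\frac{1+\mathcal T_L(2y/y_0-1)}{1+\mathcal T_L(2/y_0-1)}.$$
*Then $Q(1)=1$, $|Q|_1\le6^L$ and $0\le Q\le1/\cosh^2z$ on $[0,y_0]$. Moreover $z\ge L\sqrt{\ln(1/y_0)}$.*

**Proof:** Let $x=2/y_0-1=\cosh(2z/L)$. The denominator of $Q$ is $2\cosh^2z$, and the numerator lies in $[0,2]$ on $[0,y_0]$.

The roots of $y\mapsto\mathcal T_L(2y/y_0-1)$ are positive, so its coefficients alternate in sign. Their absolute values therefore sum to $\mathcal T_L(x+2)$. Factoring $\mathcal T_L$ shows that $\mathcal T_L(x+2)/\mathcal T_L(x)$ decreases for $x\ge1$. This ratio is thus at most $\mathcal T_L(3)\le6^L$, which bounds $|Q|_1$. The last claim follows from $\cosh w\le e^{w^2/2}$. ∎

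**Lemma 6.3** *Let $0<\delta<\Lambda$, let $K\ge1$ be an integer and let $z=K\,\mathrm{artanh}\sqrt{\delta/\Lambda}$. There are positive measures $\ell^+$ and $\ell^-$ on $[\delta,\Lambda]$, with masses $\cosh^2z$ and $\sinh^2z$, such that*
$$H(0)=\int H\,d\ell^+-\int H\,d\ell^-$$
*for every polynomial $H$ of degree at most $K$.*

**Proof:** The polynomial $H_0(b)=\mathcal T_K\big((\Lambda+\delta-2b)/(\Lambda-\delta)\big)$ takes the values $(-1)^i$ at points $\delta=x_0<\dots<x_K=\Lambda$. Lagrange interpolation at these points gives $H(0)=\sum_i\ell_iH(x_i)$. Since $0<x_0$, the weight $\ell_i$ has sign $(-1)^i$.

Taking $H=1$ gives $\sum_i\ell_i=1$. Taking $H=H_0$ gives
$$\sum_i|\ell_i|=\mathcal T_K\Big(\frac{\Lambda+\delta}{\Lambda-\delta}\Big)=\cosh(2z).$$
The positive and negative parts of the signed measure with masses $\ell_i$ at $x_i$ have the required properties. ∎
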